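# LIMITS OF SIGN-PATTERN RECOVERY WITH GENERAL BASES AND GENERAL DECODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When ℓ₁ minimization recovers a real signal, it also recovers every signal with the same support and signs. We ask how many such sign patterns can be recovered, for all amplitudes at once, by an arbitrary real matrix and an arbitrary decoder. For independent entries that are nonzero with probability $\varepsilon$ and have symmetric signs, we prove that the required number of measurements per unknown has a sharp threshold $\alpha^*(\varepsilon)$. Below it, every decoder recovers a vanishing share of the patterns. Above it, a designed matrix and a polynomial-time, noise-stable decoder recover all but an exponentially small share. The threshold lies strictly below both the uniqueness limit $2\varepsilon$ and the Donoho–Tanner curve. We do not find its exact value, but we show that it is at least $2\varepsilon-\varepsilon^2$, and exceeds this by at most $\varepsilon^3/2$ and by at most 9%. For Gaussian matrices, a decoder that is not known to be efficient beats the Donoho–Tanner curve at every density. For nonnegative signals, and for homogeneous piecewise-linear sensors, we determine the largest number of recoverable patterns exactly.

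## 1. INTRODUCTION

Source localization, signal restoration and variable selection all call for recovering a sparse $\mathbf x\in\mathbb R^N$ from $\mathbf y=\mathbf A\mathbf x$, where $\mathbf A\in\mathbb R^{M\times N}$ and $M<N$. Recovering every signal with $L$ nonzero entries requires $M\ge 2L$. Malioutov, Çetin and Willsky [1] state this limit and also examine what happens when only some signals are recovered. They show that the success of ℓ₁ minimization depends on the support and signs of $\mathbf x$ alone. Such a guarantee is valuable because it needs no model of the amplitudes, which may even be chosen with knowledge of $\mathbf A$. We ask how far guarantees of this kind can go.

A *sign pattern* is a vector $\mathbf s\in\{-1,0,1\}^N$, and its orthant is
$$O(\mathbf s)=\{(s_1u_1,\dots,s_Nu_N):u_i\ge0\}.$$
A *decoder* is any map from $\mathbb R^M$ to $\mathbb R^N$. It *recovers* $\mathbf s$ if it sends $\mathbf{Ax}$ to $\mathbf x$ for all $\mathbf x\in O(\mathbf s)$. For a family $\mathcal F$ of patterns, let $O(\mathcal F)$ be the union of their orthants. One decoder can recover all of $\mathcal F$ exactly when $\mathbf A$ is injective on $O(\mathcal F)$, and we then call $\mathcal F$ *decodable*. We may assume that such a family is closed under replacing entries by zero.

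Under the law $P_\varepsilon$, the entries of $\mathbf s$ are independent, and equal $0,1,-1$ with probabilities $1-\varepsilon,\varepsilon/2,\varepsilon/2$. We study
$$p_\varepsilon(M,N)=\max\{P_\varepsilon(\mathcal F):\mathcal F\text{ is decodable for some }\mathbf A\in\mathbb R^{M\times N}\}.\tag{1}$$

There are two standard benchmarks for the rate $\alpha=M/N$. Any $\alpha>2\varepsilon$ suffices for ℓ₀ minimization with a generic matrix. For ℓ₁ minimization with a Gaussian matrix, the threshold is the Donoho–Tanner curve [2, 3, 4],
$$\alpha_{DT}(\varepsilon)=\min_{\lambda\ge0}\ \varepsilon(1+\lambda^2)+2(1-\varepsilon)\,\mathbb E(g-\lambda)_+^2,\qquad g\sim\mathcal N(0,1).\tag{2}$$

Wang, Xu and Tang [5] and Stojnic [6] studied the same all-amplitude guarantee for ℓₚ with $p<1$, which is worse than ℓ₁ when $\alpha$ is near 1 [5]. Kruschel and Lorenz [7] considered the largest number of patterns that ℓ₁ can recover. Stojnic [8] asked whether a polynomial-time method can beat (2) for all amplitudes with Gaussian matrices. If the amplitudes are instead drawn from a known density, every rate above $\varepsilon$ is achievable [9, 10], but exceptional amplitudes are then allowed to fail.

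We prove that (1) has a sharp threshold $\alpha^*(\varepsilon)$ for every fixed $0<\varepsilon<1$, and that
$$2\varepsilon-\varepsilon^2\ \le\ \alpha^*(\varepsilon)\ \le\ \min\Big\{\frac{4\varepsilon}{2+\varepsilon},\ \alpha_G(\varepsilon)\Big\}\ <\ \min\{2\varepsilon,\ \alpha_{DT}(\varepsilon)\}.\tag{3}$$
Here $\alpha_G$ is the explicit curve (9). For example, at $\varepsilon=0.35$ both benchmarks are about $0.70$, while $0.577\le\alpha^*\le0.596$. The lower bound is the density of the union of two independent supports. It comes from a count of patterns that is asymptotically exact when $M$ is fixed and $N\to\infty$. The upper bounds come from a voting condition that contains the ℓ₁ criterion of [1] as a special case.

Neither noise nor computation raises the threshold when the matrix may be designed: every rate above $\alpha^*$ is achieved by a stable polynomial-time decoder. We do not close the gap in (3), and we do not settle the question of [8], which asks for efficiency with the Gaussian matrix itself.

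## 2. A COUNTING BOUND FOR ALL DECODERS

For $2\le M\le N$ and $0\le L\le M$, define
$$H(t)=\sum_{i\ge0}h_it^i=\frac{(1+t)^N}{(1-t)^{N-M}},\qquad U_L=\sum_{i=0}^{L}h_{\min(i,M-i)}\binom{M-i}{L-i}.\tag{4}$$
Adin and Stanley showed that these numbers bound the face numbers of centrally symmetric $(M-1)$-spheres with $2N$ vertices (see [11]). A general decodable family fills only part of a sphere, and completing it may add an uncontrolled number of vertices. The bound holds nevertheless.

**Theorem 1 (Number of recoverable patterns)** *Let $2\le M\le N$, and let $\mathcal F$ be decodable for some $\mathbf A\in\mathbb R^{M\times N}$. Then $\mathcal F$ has at most $U_L$ patterns with $L$ nonzero entries for $L\le M$, and none for $L>M$.*

*Proof.* Identify $\mathbf s$ with the set $\{s_i\,i:s_i\ne0\}\subset\{\pm1,\dots,\pm N\}$. All the patterns together form a simplicial complex $\Diamond$, the boundary of the cross-polytope, and $\mathcal F$ forms a subcomplex $\Delta$.

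Injectivity on $O(\mathbf s)$ implies injectivity on its span. Hence the cone $\mathbf A\,O(\mathbf s)$ has linearly independent generators, and $L\le M$. Injectivity on $O(\mathcal F)$ gives
$$\mathbf A\,O(\mathbf s)\cap\mathbf A\,O(\mathbf s')=\mathbf A\big(O(\mathbf s)\cap O(\mathbf s')\big),$$
which is a face of both cones. The cones therefore form a simplicial fan. Every finite simplicial fan in $\mathbb R^M$ is a subfan of a complete simplicial fan [12]. So $\Delta$ is a subcomplex of a triangulated $(M-1)$-sphere, and Lemma 1 applies. ■

**Lemma 1 (Faces of a complex inside a sphere)** *Let $2\le M\le N$. If a subcomplex $\Delta$ of $\Diamond$ is also a subcomplex of a triangulated $(M-1)$-sphere $\Sigma$, then $\Delta$ has at most $U_L$ faces with $L$ vertices.*

The face ring $\Bbbk[\Sigma]$ has one variable $X_v$ for each vertex, and every monomial whose support is not a face is set to zero. We use the hard Lefschetz theorem for spheres [13, 14, 15] in the following form.

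> Over a suitable infinite field $\Bbbk$ of characteristic 2, let $\theta_1,\dots,\theta_M,\omega$ be generic linear forms. For $M/2<i\le M$, multiplication by $\omega^{2i-M}$ maps the degree $M-i$ part of $\Bbbk[\Sigma]/(\theta_1,\dots,\theta_M)$ onto its degree $i$ part.

Passing this surjectivity to a subcomplex is the method behind the Grünbaum–Kalai–Sarkaria inequality in [13].

*Proof.* Choose the forms generically in the variables of $\Sigma$ and $\Diamond$ together. Let $R=\Bbbk[\Delta]/(\theta_1,\dots,\theta_M)$ and $r_i=\dim R_i$.

The ring $\Bbbk[\Diamond]$ is defined by the $N$ relations $X_iX_{-i}=0$. It is a complete intersection of dimension $N$, with Hilbert series $(1+t)^N/(1-t)^N$. The generic forms $\theta_1,\dots,\theta_M$ are a regular sequence on it, so the quotient by them has Hilbert series $H(t)$. Since $R$ is a further quotient, $r_i\le h_i$.

The ring $R$ is also a quotient of $\Bbbk[\Sigma]/(\theta_1,\dots,\theta_M)$, and surjectivity passes to quotients. Thus $r_i\le r_{M-i}$ for $M/2<i\le M$, and
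$$r_i\le h_{\min(i,M-i)},\qquad 0\le i\le M.\tag{5}$$

The case $L=0$ is trivial. For $1\le L\le M$, let $Q=\Bbbk[\Delta]/(\theta_1,\dots,\theta_{L-1})$, and let $F$ be a face with $L$ vertices. By genericity and Cramer's rule, $\theta_1,\dots,\theta_{L-1}$ have a common zero whose support is exactly $F$. Evaluation at this point is well defined on $Q$. It is nonzero on $\prod_{v\in F}X_v$, and zero on the corresponding monomial of any other face with $L$ vertices. These monomials are therefore linearly independent in $Q_L$.

On the other hand, $Q$ is spanned by lifts of a homogeneous basis of $R$, multiplied by monomials in $\theta_L,\dots,\theta_M$. There are $\binom{M-i}{L-i}$ such monomials of degree $L-i$. Hence $\dim Q_L\le\sum_{i\le L} r_i\binom{M-i}{L-i}$, which is at most $U_L$ by (5). ■

To turn the count into a probability, put
$$B_\varepsilon(M,N)=\sum_{L=0}^M U_L(\varepsilon/2)^L(1-\varepsilon)^{N-L}.$$
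Theorem 1 gives $p_\varepsilon\le B_\varepsilon$.

**Theorem 2 (Necessary number of measurements)** *Fix $0<\varepsilon<1$ and $0<\alpha\le1$, and let $M=\lfloor\alpha N\rfloor$. If $\alpha<2\varepsilon-\varepsilon^2$, then $B_\varepsilon(M,N)$, and hence $p_\varepsilon(M,N)$, is exponentially small in $N$. If $\alpha>2\varepsilon-\varepsilon^2$, then $B_\varepsilon(M,N)\ge1-o(1)$.*

*Proof.* Let $z=\varepsilon/(2-2\varepsilon)$ and $t=z/(1+z)<1$. Then $(1+z)^MH(t)=(1+2z)^N=(1-\varepsilon)^{-N}$. Summing over $L$ by the binomial theorem gives
$$B_\varepsilon=(1-\varepsilon)^N\sum_{i=0}^Mh_{\min(i,M-i)}z^i(1+z)^{M-i}=\frac1{H(t)}\sum_{i=0}^Mh_{\min(i,M-i)}t^i.$$
Define $Z$ by $\Pr(Z=i)=h_it^i/H(t)$. Since $t^{M-i}\le t^i$ for $i\le M/2$,
$$\Pr(Z\le M/2)\le B_\varepsilon\le2\Pr(Z\le M/2).\tag{6}$$
By the product form of $H$, the variable $Z$ is a sum of independent terms: $N$ Bernoulli variables of mean $\varepsilon/2$, and $N-M$ geometric variables of mean $z$. Therefore
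$$\mathbb EZ-\frac M2=\frac{(2\varepsilon-\varepsilon^2)N-M}{2(1-\varepsilon)}.$$
Both claims follow from Chernoff's bound. ■

If every $M$ columns of $\mathbf A$ are independent, as assumed in [1, Theorem 6], these bounds also cover decoders that recover only the relative interiors of the orthants. Indeed, suppose that distinct $\mathbf x\in O(\mathbf s)$ and $\mathbf x'\in O(\mathbf s')$ have the same image. The columns on their joint support are dependent, so they span $\mathbb R^M$. Add $\tau\mathbf s$ to $\mathbf x$ and $\tau\mathbf s'$ to $\mathbf x'$. The resulting mismatch can be removed by changes of order $\tau$ in entries that were already nonzero. For small $\tau>0$, this produces two distinct interior points with the same image.

## 3. A VOTING CONDITION FOR UNIQUENESS

We next construct large decodable families. A *circuit* is a nonzero $\boldsymbol\delta\in Null(\mathbf A)$ with minimal support. Assign to each circuit weights $w_i(\boldsymbol\delta)=w_i(-\boldsymbol\delta)\ge0$ that vanish off its support. A pattern $\mathbf s$ *passes* if
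$$\sum_{i:\ s_i\delta_i<0}w_i(\boldsymbol\delta)<\frac12\sum_iw_i(\boldsymbol\delta)\quad\text{for every circuit }\boldsymbol\delta.\tag{7}$$
With $w_i=|\delta_i|$, this is the ℓ₁ criterion from the proof of [1, Theorem 6], applied to circuits. Other weights need not come from any penalty function, but they still give a decoder.

**Theorem 3 (Voting condition)** *For any $\mathbf A$ and any such weights, the passing patterns form a decodable family.*

*Proof.* Suppose that $\mathbf s$ and $\mathbf s'$ pass, and that distinct $\mathbf x\in O(\mathbf s)$ and $\mathbf x'\in O(\mathbf s')$ have the same image. Consider the nonzero null vectors $\boldsymbol\delta$ with $\delta_i(x_i'-x_i)>0$ throughout their support, and choose one of minimal support. It is a circuit. Otherwise we could subtract a multiple of a null vector with strictly smaller support, stopping when the first entry vanishes, and contradict minimality.

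Each $i$ in the support satisfies $\delta_ix_i<0$ or $\delta_ix_i'>0$. Thus $s_i\delta_i<0$ or $s_i'(-\delta_i)<0$. These two sets of indices cover the support, yet by (7) each carries less than half of its weight. This is a contradiction. ■

Equal weights already pass the limit $M\ge2L$. A *run* of $\mathbf s$ is a maximal block of consecutive entries with the same nonzero value. Define
$$c(\mathbf s)=\sum_{\text{runs}}\lceil\text{length}/2\rceil.$$
This is the least number of pieces covering the support, where a piece is a single entry or two adjacent entries of equal sign. The next result is a signed analogue of Gale's evenness condition.

**Theorem 4 (Vandermonde bases)** *Let $M=2k<N$, and let $\mathbf A$ have columns $(1,t_i,\dots,t_i^{M-1})'$ with real $t_1<\dots<t_N$. The family $\{\mathbf s:c(\mathbf s)\le k\}$ is decodable. If $\varepsilon$ is fixed and $M/N\to\alpha>4\varepsilon/(2+\varepsilon)$, its probability under $P_\varepsilon$ tends to 1.*

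*Proof.* Each circuit has $2k+1$ nonzero entries, proportional to $1/\prod_{j\ne i}(t_i-t_j)$, with the product taken over the support. These entries alternate in sign, so $\delta_i\delta_{i+1}\le0$ for all $i$. Each piece therefore contains at most one index with $s_i\delta_i<0$. With unit weights, the left side of (7) is at most $c(\mathbf s)\le k$ and the right side is $k+\frac12$. Theorem 3 gives decodability.

The number $c(\mathbf s)$ also counts the entries that occupy an odd place in their run. For $j<i$, entry $i$ occupies place $j$ with probability $2(\varepsilon/2)^j(1-\varepsilon/2)$. Summing over odd $j$ gives
$$\mathbb E\,c(\mathbf s)=\frac{2\varepsilon}{2+\varepsilon}\,N+O(1).$$
Replacing an entry by zero lowers $c$ by 0 or 1, so changing an entry changes $c$ by at most 1. The bounded differences inequality finishes the proof. ■

In highly overcomplete bases, this construction meets the counting bound.

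**Corollary 1 (Asymptotically exact count)** *Fix $M\ge2$ and $L\le M$. As $N\to\infty$, the largest number of patterns with $L$ nonzero entries recovered by any matrix and any decoder is $(1+O(1/N))\,U_L$.*

*Proof.* Let $k=\lfloor M/2\rfloor$, and note that $h_i=(2N)^i/i!+O(N^{i-1})$. For $L\le k$, Theorem 4 recovers all $2^L\binom NL$ patterns, which has the same leading term as $U_L$. Now let $L=k+d$ with $d\ge1$.

Suppose $M=2k$. Choose $d$ adjacent pairs and $k-d$ single entries, separated from one another, and give each piece a sign. This yields $\frac{(2N)^k}{k!}\binom kd+O(N^{k-1})$ patterns. It matches the term $i=k$ of (4), and the other terms are $O(N^{k-1})$.

Suppose $M=2k+1$. Measure $x_N$ directly, and use Theorem 4 for the remaining entries. The leading count is $\frac{(2N)^k}{k!}$ times
$$\binom kd+2\binom k{d-1}=\binom{k+1}d+\binom k{d-1}.$$
This matches the terms $i=k$ and $i=k+1$ of (4). ■

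No matrix achieves this count with ℓ₁ minimization for $2\le L\le M/2$. By a bound of Barvinok and Novik [16], ℓ₁ then misses at least a fraction $2^{-M}-o(1)$ of the patterns.

## 4. GAUSSIAN BASES BEYOND THE ℓ₁ THRESHOLD

Let $J(u)=\mathbb E(g-u)_+$, and define
$$G_\varepsilon(t,\lambda)=\varepsilon J(t-\lambda)+(2-\varepsilon)J(t+\lambda).$$
We have $2\int_0^\infty J(t+\lambda)\,dt=\mathbb E(g-\lambda)_+^2$ for every real $\lambda$, and $\mathbb E(g-\lambda)_+^2+\mathbb E(g+\lambda)_+^2=1+\lambda^2$. Hence (2) can be written as
$$\alpha_{DT}(\varepsilon)=\min_{\lambda\ge0}\ 2\int_0^\infty G_\varepsilon(t,\lambda)\,dt.\tag{8}$$
Choosing the weights in (7) well moves the minimum inside the integral:
$$\alpha_G(\varepsilon)=2\int_0^\infty\min_{\lambda\ge0}G_\varepsilon(t,\lambda)\,dt.\tag{9}$$

**Theorem 5 (Gaussian bases)** *For $0<\varepsilon<1$ we have $\alpha_G(\varepsilon)<\alpha_{DT}(\varepsilon)$. Fix $\alpha>\alpha_G(\varepsilon)$, and let $\mathbf A$ be an $\lfloor\alpha N\rfloor\times N$ matrix with independent standard normal entries. There are $\eta,c>0$ and a decoder, depending only on $\mathbf A,\varepsilon,\alpha$, with the following property. For large $N$, each fixed pattern with at most $(\varepsilon+\eta)N$ nonzero entries is recovered with probability at least $1-e^{-cN}$.*

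*Proof.* Write $\bar\Phi(u)=\Pr(g>u)$. The function $G_\varepsilon(t,\cdot)$ is strictly convex, has negative derivative at 0, and tends to infinity. Its minimizer $\lambda(t)>0$ solves
$$\frac{\bar\Phi(t-\lambda)}{\bar\Phi(t+\lambda)}=\frac{2-\varepsilon}{\varepsilon}.$$
The left side increases strictly in $\lambda$. For $\lambda>0$ it also increases strictly in $t$, because $\log\bar\Phi$ is strictly concave. So $\lambda(t)$ is continuous, bounded and strictly decreasing on $[0,\infty)$. A constant $\lambda$ is optimal for at most one $t$, and comparing (8) with (9) gives $\alpha_G<\alpha_{DT}$.

Put
$$a_0=4\int_0^\infty J(t+\lambda(t))\,dt,\qquad a_1=2\int_0^\infty\big[J(t+\lambda(t))+J(t-\lambda(t))\big]dt.$$
Then $a_0\le a_1<\infty$ and $\alpha_G=(1-\varepsilon)a_0+\varepsilon a_1$. Choose $\eta>0$ so that $a=\alpha_G+\eta(a_1-a_0)<\alpha$.

Let $\psi(u)=\int_0^u\lambda(t)\,dt$. Scale each circuit so that $\|\boldsymbol\delta\|_2^2=aN$, and give it the weights $w_i=\psi(|\delta_i|)$. Theorem 3 supplies a decoder for the passing patterns.

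Fix $\mathbf s$. Let $v_i(u)=-\psi(|u|)$ if $s_iu<0$, and $v_i(u)=\psi(|u|)$ otherwise. The pattern passes if $Null(\mathbf A)$ misses the compact set
$$T=\Big\{\boldsymbol\delta:\ \|\boldsymbol\delta\|_2^2=aN,\ \sum_iv_i(\delta_i)\le0\Big\}.$$
We may assume that $T$ is nonempty. For $\boldsymbol\delta\in T$ and a standard normal vector $\mathbf g$,
$$2\,\mathbf g'\boldsymbol\delta\le aN+\sum_i\sup_{u\in\mathbb R}\big[2g_iu-u^2-2v_i(u)\big].\tag{10}$$
For $u\ge0$ and either choice of sign,
$$2gu-u^2\mp2\psi(u)=2\int_0^u\big(g-t\mp\lambda(t)\big)dt\le2\int_0^\infty\big(g-t\mp\lambda(t)\big)_+dt.$$
The same bound holds on the negative half-line with $-g$ in place of $g$. Both bounds are nonnegative, so their sum bounds the supremum over $\mathbb R$. The $i$-th supremum in (10) therefore has mean at most $a_0$ if $s_i=0$, and at most $a_1$ otherwise. By the choice of $a$, we obtain $\mathbb E\sup_T\mathbf g'\boldsymbol\delta\le aN$.

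Thus $T/\sqrt{aN}$ is a subset of the unit sphere with Gaussian width at most $\sqrt{aN}$. We apply Gordon's theorem [17]: a closed subset of the unit sphere with width $W<\sqrt{M-1}$ meets $Null(\mathbf A)$ with probability at most $\exp(-(\sqrt{M-1}-W)^2/2)$. It requires no convexity. Since $a<\alpha$, the result follows. ■

The Lagrangian estimate (10) follows the standard use of Gordon's theorem in compressed sensing, as in [6]. The gain comes from Theorem 3, which leaves $\psi$ free.

## 5. THE THRESHOLD AND EFFICIENT DECODING

The decoders of Sections 3 and 4 search through all passing patterns. We now show that any scheme with a nonvanishing success probability can be made efficient, stable and almost always successful, at an arbitrarily small cost in rate.

**Theorem 6 (Sharp threshold for sign-pattern recovery)** *For each $0<\varepsilon<1$ there is a number $\alpha^*(\varepsilon)$ with the following properties.*

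*(a) If $\alpha<\alpha^*$, then $p_\varepsilon(\lfloor\alpha N\rfloor,N)\to0$.*

*(b) If $\alpha>\alpha^*$, there are $c,C>0$, depending only on $\varepsilon$ and $\alpha$, such that for all large $N$ there exist*

- *a matrix $\mathbf A$ with $N$ columns, at most $\alpha N$ rows and spectral norm at most 1;*
- *a family $\mathcal F$ with $P_\varepsilon(\mathcal F)\ge1-e^{-cN}$;*
- *a decoder that, given $\sigma\ge0$ and $\mathbf y=\mathbf{Ax}+\mathbf e$ with $\mathbf x\in O(\mathcal F)$ and $\|\mathbf e\|_2\le\sigma$, returns $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\mathbf x\|_2\le C\sigma$.*

*The decoder solves $O(N)$ problems of bounded size, followed by one ℓ₁ minimization.*

*(c) The inequalities (3) hold. Moreover, $\alpha^*\le2\varepsilon-\varepsilon^2+\varepsilon^3/2$ and $\alpha^*\le1.09\,(2\varepsilon-\varepsilon^2)$.*

*Proof.* Define
$$\alpha^*=\inf\Big\{\alpha>0:\ \limsup_{N\to\infty}p_\varepsilon(\lfloor\alpha N\rfloor,N)>0\Big\}.$$
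Then $\alpha^*\le1$, and (a) holds by definition.

For (b) we use Forney's idea of concatenation [18]. Fix $\alpha^*<\alpha'<\alpha$.

*The outer matrix.* For a small enough fixed $\eta>0$ and all large $N$, there is a matrix $\mathbf W$ with $\lfloor(\alpha-\alpha')N\rfloor$ rows and $N$ columns that has two properties. Its spectral norm is bounded independently of $N$, and its restricted isometry constant of order $2\lceil3\eta N\rceil$ is at most $0.4$. A normalized Gaussian matrix has both with high probability [19, Chapter 9]. By [20], every $\mathbf v$ with at most $3\eta N$ nonzero entries is then recovered stably: if $\|\mathbf z-\mathbf{Wv}\|_2\le\sigma'$, any solution of
$$\min\|\mathbf u\|_1\ \text{ subject to }\ \|\mathbf z-\mathbf{Wu}\|_2\le\sigma'\tag{11}$$
lies within $C_0\sigma'$ of $\mathbf v$, for an absolute constant $C_0$.

*The inner matrix.* Lemma 2 below gives a fixed $n$, a matrix $\mathbf B$ with $n$ columns and at most $\alpha'n$ rows, and a family $\mathcal G$ decodable for $\mathbf B$ with $P_\varepsilon(\mathcal G)\ge1-\eta$. The set $O(\mathcal G)-O(\mathcal G)$ is a finite union of closed polyhedral cones, and it meets $Null(\mathbf B)$ only at $\mathbf 0$. By compactness there is $\gamma>0$ with
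$$\|\mathbf B(\mathbf u-\mathbf u')\|_2\ge\gamma\|\mathbf u-\mathbf u'\|_2\quad\text{for all }\mathbf u,\mathbf u'\in O(\mathcal G).\tag{12}$$

*The scheme.* Split $\mathbf x$ into $b=\lfloor N/n\rfloor$ blocks of length $n$ and a remainder. The matrix $\mathbf A$ applies $\mathbf B$ to each block and $\mathbf W$ to the whole vector. Call a block *bad* if its pattern is outside $\mathcal G$, and let $\mathcal F$ consist of the patterns with at most $2\eta b$ bad blocks. Hoeffding's inequality gives $P_\varepsilon(\mathcal F)\ge1-e^{-2\eta^2b}$.

*The decoder.* In block $j$, with data $\mathbf y_j$, minimize $\|\mathbf y_j-\mathbf{Bu}\|_2$ over $\mathbf u\in O(\mathcal G)$. This takes at most $3^n$ nonnegative least-squares problems of fixed size. Collect the results in $\tilde{\mathbf x}$, with zeros on the remainder. By (12), the error in a block that is not bad is at most $2\|\mathbf e_j\|_2/\gamma$. Hence, for large $N$,
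$$\mathbf x-\tilde{\mathbf x}=\mathbf v+\mathbf r,$$
where $\mathbf v$ has at most $3\eta N$ nonzero entries and $\|\mathbf r\|_2\le2\sigma/\gamma$.

Subtract $\mathbf W\tilde{\mathbf x}$ from the outer data to obtain $\mathbf z$. Then $\|\mathbf z-\mathbf{Wv}\|_2\le\sigma'$, with $\sigma'=(1+2\|\mathbf W\|/\gamma)\sigma$. Let $\hat{\mathbf v}$ solve (11), and output $\hat{\mathbf x}=\tilde{\mathbf x}+\hat{\mathbf v}$. The error is at most $C_0\sigma'+2\sigma/\gamma$. The norm of $\mathbf A$ is bounded independently of $N$, so rescaling it proves (b).

For (c), Theorem 2 gives the lower bound in (3). Theorem 4, together with $\alpha^*\le1$, gives $\alpha^*\le4\varepsilon/(2+\varepsilon)$. Averaging Theorem 5 over $\mathbf s$ gives $\alpha^*\le\alpha_G<\alpha_{DT}$. This proves (3). The additive estimate follows from
$$\frac{4\varepsilon}{2+\varepsilon}-(2\varepsilon-\varepsilon^2)=\frac{\varepsilon^3}{2+\varepsilon}.$$

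The ratio of these two rates is $4/(4-\varepsilon^2)$, which is below $1.09$ for $\varepsilon\le0.57$. For larger $\varepsilon$, let $f(\lambda)$ be the function minimized in (2). It satisfies $f(0)=1$, $f'(0)=-2\sqrt{2/\pi}\,(1-\varepsilon)$, and $f''\le2$ on $[0,\infty)$. Hence $\alpha_{DT}\le1-\frac2\pi(1-\varepsilon)^2$. The ratio of this bound to $1-(1-\varepsilon)^2$ decreases in $\varepsilon$, and it is below $1.09$ at $\varepsilon=0.57$. ■

The proof used the following lemma, which is what makes the threshold sharp.

**Lemma 2 (From a positive share to almost all patterns)** *For every $\alpha'>\alpha^*$ and $\eta>0$, there is an $n$ with $p_\varepsilon(\lfloor\alpha'n\rfloor,n)\ge1-\eta$.*

*Proof.* By the definition of $\alpha^*$, there are $\alpha''<\alpha'$, $\beta>0$ and arbitrarily large $n$ for which some family $\mathcal G$ with $P_\varepsilon(\mathcal G)\ge\beta$ is decodable with at most $\alpha''n$ rows.

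For a set $I$ of indices, let $\mathcal G^I$ consist of the patterns that belong to $\mathcal G$ once their entries in $I$ are replaced by zero. This family contains $\mathcal G$ and is closed under replacing entries by zero. It is decodable with $|I|$ additional rows: measure the entries in $I$ directly, and subtract their contribution.

The *influence* of an index on an event is the probability that the other entries do not determine the event. Bourgain, Kahn, Kalai, Katznelson and Linial [21] proved that an event of probability $q$ in an $n$-fold product space has an index of influence at least $c_0\min(q,1-q)\log n/n$, with $c_0$ absolute.

While $P_\varepsilon(\mathcal G^I)<1-\eta$, add such an index $i$ to $I$. Whenever the other entries do not determine membership in $\mathcal G^I$, the value $s_i=0$ gives a member and at least one nonzero value does not. All three values give members of $\mathcal G^{I\cup\{i\}}$. Each step therefore raises the probability by at least
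$$\frac\varepsilon2\,c_0\min(\beta,\eta)\frac{\log n}n.$$
The process stops with $|I|=O(n/\log n)$, which is less than $(\alpha'-\alpha'')n$ for large $n$. ■

Problem (11) is a linear program when $\sigma=0$ and a second-order cone program otherwise. The block length $n$ and the constant $C$ may be very large, so Theorem 6(b) is a statement about complexity rather than a practical design.

## 6. OTHER SIGNAL AND SENSOR MODELS

In two neighboring models the counting bound is attained exactly. The first has nonnegative signals, so a pattern is simply a support. Cyclic polytopes were used for this problem in [22]. They turn out to be optimal against all decoders. The face bound involved is the one predicted by the Kalai–Sarkaria conjecture (see [13]).

**Theorem 7 (Nonnegative signals)** *Let $2\le M<N$ and $1\le L\le M$. The largest number of nonnegative patterns with $L$ nonzero entries in a decodable family equals the number of $(L-1)$-dimensional faces of the cyclic $M$-polytope with $N$ vertices. Linear programming attains it. For independent entries that are positive with probability $\varepsilon\in(0,1)$, the threshold rate is exactly $2\varepsilon/(1+\varepsilon)$.*

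*Proof.* In Lemma 1, replace $\Bbbk[\Diamond]$ by the polynomial ring in $N$ variables. Then $H(t)$ becomes $(1-t)^{-(N-M)}$, and (4) becomes the usual formula for the face numbers of the cyclic polytope.

To attain the bound, take the vertices of this polytope as columns, with the origin in the interior. Each proper face has linearly independent vertices, and there is a linear functional equal to 1 on them and less than 1 on all other columns. Consequently, every nonnegative signal supported on the face is the unique minimizer of $\sum_ix_i$ among the nonnegative solutions.

The calculation leading to (6) now holds with $z=\varepsilon/(1-\varepsilon)$, and $Z$ is a sum of $N-M$ independent geometric variables of mean $z$. Equating $\mathbb EZ$ with $M/2$ gives the stated rate. ■

The second model keeps both signs and enlarges the class of sensors. A *homogeneous piecewise-linear sensor* is a map $\mathbb R^N\to\mathbb R^M$ that is linear on each cone of some finite complete fan. A family $\mathcal F$ is decodable for it if it is injective on $O(\mathcal F)$.

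**Theorem 8 (Piecewise-linear sensors)** *Let $4\le M\le N$ and $L\le M$. Over all homogeneous piecewise-linear sensors, the largest number of patterns with $L$ nonzero entries in a decodable family is exactly $U_L$. For $0<\varepsilon<1$, the threshold rate under $P_\varepsilon$ is exactly $2\varepsilon-\varepsilon^2$.*

*Proof.* Subdivide $O(\mathcal F)$ into simplicial cones on which the sensor is linear. As in Theorem 1, their images form a fan that can be completed. So $\Delta$ embeds piecewise linearly in the $(M-1)$-sphere. A finite complex with such an embedding is a subcomplex of some triangulation of the sphere [23], and Lemma 1 gives the upper bound.

Novik and Zheng [24] constructed a piecewise-linear $(M-1)$-sphere $\Sigma\subset\Diamond$ that contains every face of $\Diamond$ with at most $\lfloor M/2\rfloor$ vertices. Its $h$-vector thus agrees with $h_i$ for $i\le M/2$. By the Dehn–Sommerville symmetry, it has $U_L$ faces with $L$ vertices for every $L$.

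Some subdivision of $\Sigma$ is isomorphic to a subdivision of the boundary of a simplex around the origin in $\mathbb R^M$. Extend the first subdivision to $\Diamond$. Map the vertices lying in $\Sigma$ by this isomorphism, map all others to $\mathbf 0$, and extend linearly on each cone. The resulting sensor is injective on the cone over $\Sigma$.

The best success probability is therefore exactly $B_\varepsilon(M,N)$, and Theorem 2 locates its threshold. ■

Any improvement of the lower bound in (3) must thus use the linearity of $\mathbf A$ across different orthants.

## 7. CONCLUSION

For real signals with independent symmetric signs, recovering most sign patterns at all amplitudes has a sharp threshold, and designed matrices approach it with efficient, stable decoding. The threshold is strictly below both the ℓ₀ uniqueness limit and the Gaussian ℓ₁ curve. It equals $2\varepsilon-\varepsilon^2+O(\varepsilon^3)$ and is within 9% of $2\varepsilon-\varepsilon^2$ at every density. Its exact value remains open, as does the existence of an efficient decoder that beats the ℓ₁ curve for all amplitudes with a Gaussian matrix.
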